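# Backplay with Hidden State: Matching Any Finite-State Demonstrator in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Backplay combines demonstrations with a resettable simulator and trains from the end of a task toward its start. We prove that these two resources together overcome computational barriers that stop each one alone. Take any finite partially observable Markov decision process (POMDP) and demonstrations from an unknown finite-state controller. We give a backward curriculum that matches the controller's reward in quasi-polynomial time, with no observability, decodability, mixing or rank assumption. The demonstrations may even come from an arbitrary source, in which case the learner competes with every finite-state controller they cover. Under standard hardness assumptions, no such guarantee is possible if the demonstrations omit actions, if the simulator is replaced by ordinary episodes, or if the demonstrator has polynomially many bits of memory. The main tool turns an expensive value oracle into a stand-alone decision rule by querying it on spliced demonstrations.

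## 1 Introduction

Resnick et al. (2018) introduced Backplay, which starts episodes near the end of a demonstration and then moves the start earlier. In their experiments it beat reinforcement learning (RL) from scratch, and it could improve on a demonstrator where behavioral cloning could not. Their analysis shows an exponential gain over undirected exploration on a fully observed graph, and they leave a general theory open.

A fully observed graph can also be solved in polynomial time without demonstrations (Kearns and Singh, 2002). This leaves a basic question: is there a broad class of tasks on which a backward curriculum succeeds while every efficient method using only the simulator, or only the demonstrations, fails?

We show that tasks with hidden state form such a class. Planning in a known POMDP is intractable, and so is cloning a demonstrator with hidden memory. Demonstrations and a simulator together let us avoid both problems. We prove three results.

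1. In every POMDP with horizon $H$, a backward curriculum matches any $m$-state demonstrator to accuracy $\varepsilon$ in time $N^{O(\log^2 H)}$. Here $N$ is polynomial in $m$, $1/\varepsilon$ and the size of the POMDP.
2. The same algorithm can surpass its demonstrator. For an arbitrary demonstration distribution, it competes with every $m$-state controller whose trajectories are at most $C$ times as likely. The factor $C$ enters $N$ linearly.
3. Action labels, simulator access and bounded memory are each necessary under standard assumptions.

The difficulty is computational. Rollouts of the later decision rules tell us how to act at the current step, but a rule that performs rollouts makes all earlier rollouts more expensive. Over $H$ steps the cost is exponential. We show how to replace each such rule by a program whose cost does not depend on the later rules.

## 2 Related Work

Salimans and Chen (2018) developed backward resets concurrently with Resnick et al., and Kakade and Langford (2002) analyzed restart distributions. The closest precursor of our algorithm is Policy Search by Dynamic Programming (PSDP; Bagnell et al., 2003). Our outer loop and its telescoping analysis are theirs. PSDP needs a routine that optimizes each decision rule over a policy class. Our contribution is an efficient routine that competes with controllers whose memory is never observed. Statistical guarantees for such classes are known (Kearns et al., 1999; Foster et al., 2024), but they leave the search problem open.

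POMDP planning is PSPACE-hard, and NP-hard even without observations (Papadimitriou and Tsitsiklis, 1987). Quasi-polynomial planners exist for observable POMDPs (Golowich et al., 2023) and decodable POMDPs (Dobson et al., 2026). Those results restrict the environment and compete with all policies. Ours allows every environment and restricts the competitor.

Hsu et al. (2007) show that planning is efficient given a small cover of the beliefs reached by an optimal policy. A small controller does not provide such a cover. If the environment shows $n$ random bits and secretly remembers one position and its value, every policy reaches $2^{\Omega(n)}$ well-separated beliefs.

Learning a probabilistic automaton from samples is as hard as learning parity with noise (Kearns et al., 1994; Mossel and Roch, 2006). Conditional queries remove this barrier (Kakade et al., 2023; Liu and Moitra, 2024), but here they would mean restarting the *demonstrator* from chosen histories. We use only recorded demonstrations. We know of no earlier subexponential guarantee for our problem, even with a known model and $C=1$.

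The proof draws on online gradient descent (Zinkevich, 2003), weak regularity and multiaccuracy arguments (Frieze and Kannan, 1999; Trevisan et al., 2009; Hébert-Johnson et al., 2018), and recursive halving as used for small-space computation (Nisan, 1992). Our selectors are a query version of multi-group learners (Rothblum and Yona, 2021). The new step is a product theorem for them.

## 3 Backplay with Hidden State

A POMDP has finite sets of states $\mathcal S$, actions $\mathcal A$ and observations $\mathcal O$. It starts at $s_1\sim P_0$. At step $h\le H$ the agent chooses $a_h$, and the environment draws $(o_h,s_{h+1})\sim P_h(\cdot\mid s_h,a_h)$. The reward is a known function $r(s_{H+1})\in[0,1]$. An average of per-step rewards reduces to this case by secretly choosing one step and storing a Bernoulli draw of its reward.

Let $\Sigma=\mathcal A\times\mathcal O$. A policy $\sigma$ consists of rules $\sigma_h$ mapping histories in $\Sigma^{h-1}$ to distributions over actions. It never sees the state. Its expected reward is $J(\sigma)$. For a function $g(x,a)$ and a rule $p$, we write $g(x,p)=\sum_a p(a\mid x)g(x,a)$.

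An *$m$-state controller* $\pi$ has private memory $q_h\in\{1,\dots,m\}$, with $q_1$ independent of $s_1$. It draws $a_h\sim\pi_h(\cdot\mid q_h)$ and then draws $q_{h+1}$ given $(q_h,a_h,o_h)$. All its tables may depend on $h$. Let $P^\pi$ be the law of its history in $\Sigma^H$.

### 3.1 Quantitative Analysis

**Assumption 3.1 (resets).** During training, the learner can sample from $P_0$ and from $P_h(\cdot\mid s,a)$ for any $h,s,a$.

**Assumption 3.2 (demonstrations).** The learner can draw independent samples from a distribution $D$ on $\Sigma^H$.

Fix $m$, $C\ge1$ and $\varepsilon,\delta\in(0,1)$. Call an $m$-state controller *covered* if $P^\pi(x)\le C\,D(x)$ for all $x\in\Sigma^H$. A controller that generates the demonstrations itself is covered with $C=1$. Put
$$N=\frac{2|\mathcal S||\mathcal A||\mathcal O|HmC}{\varepsilon},\qquad \xi=\frac{\varepsilon}{40H}.$$

**Theorem 3.1.** *Under Assumptions 3.1 and 3.2, there is an algorithm that, with probability at least $1-\delta$, outputs a policy $\sigma$ satisfying*
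$$J(\sigma)\ \ge\ J(\pi)-\varepsilon\qquad\text{for every covered controller }\pi.$$
*Its running time, its number of demonstrations and the time to evaluate $\sigma$ are at most $N^{O(\log^2 2H)}\log^2(2/\delta)$. It uses $N^{O(1)}\log(2/\delta)$ resets.*

The proof rests on the following statement, established in Section 3.2. The function $g$ in it is arbitrary, except that its values have $N^{O(1)}$ bits.

**Theorem 3.2 (distillation).** *Let $0\le n<H$. Given samples from $D$ and query access to $g:\Sigma^n\times\mathcal A\to[0,1]$, a randomized algorithm outputs a rule $p$ such that, for every covered $\pi$,*
$$\mathbb E\,\mathbb E^\pi[g(X,p)]\ \ge\ \mathbb E^\pi[g(X,a_{n+1})]-\xi .$$
*Here $X$ is the history of the first $n$ steps, and the outer expectation is over the algorithm. The algorithm takes $N^{O(\log^2 2H)}$ steps and queries. Evaluating $p$ takes $N^{O(\log^2 2H)}$ steps and no queries.*

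*Proof of Theorem 3.1.* Use resets to estimate $P_0$ and every $P_h(\cdot\mid s,a)$ within total variation $\xi/(H+1)$. This succeeds with probability $1-\delta/3$, and we condition on success. The trajectory law of any policy or controller is then within $\xi$ of its law in the estimated model. Hats refer to that model.

For a history $x$, let $b(x)$ be the posterior on the current state in the estimated model, computed by the Bayes filter. If $x$ is impossible, let $b(x)$ be a fixed distribution.

Construct the rules in the order $h=H,\dots,1$. Define $Q_h(x,a)$ as the expected reward in the estimated model of starting at $s_h\sim b(x)$ with history $x$, playing $a$, and following $\sigma_{h+1},\dots,\sigma_H$. Let $g_h(x,a)$ average $\lceil|\mathcal A|^2/\xi^2\rceil$ such rollouts. Their independent random seeds are drawn once, so $g_h$ is a fixed function. For each $x$,
$$\mathbb E\max_a|g_h(x,a)-Q_h(x,a)|\le\xi. \tag{1}$$
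Let $\sigma_h$ be the rule that Theorem 3.2 returns for $g_h$.

Fix a covered $\pi$. Let $W_h$ be the value, in the estimated model, of following $\pi$ before step $h$ and $\sigma$ from step $h$ on. With $X$ the history before step $h$, the probability of $(X,s_h,q_h)$ is a product of an environment factor in $(X,s_h)$ and a controller factor in $(X,q_h)$. Given $X$, the state $s_h$ therefore has law $b(X)$ and is independent of the controller's action. Hence
$$W_h=\hat{\mathbb E}^\pi[Q_h(X,\sigma_h)],\qquad W_{h+1}=\hat{\mathbb E}^\pi[Q_h(X,a_h)].$$
In each expression, replacing $\hat{\mathbb E}^\pi$ by $\mathbb E^\pi$ costs at most $\xi$. By (1), replacing $Q_h$ by $g_h$ costs at most $\xi$ in expectation. Theorem 3.2 now gives $\mathbb E[W_h-W_{h+1}]\ge-5\xi$. Summing over $h$,
$$\mathbb E\hat J(\sigma)\ge \hat J^*-\varepsilon/8,\qquad\text{where }\hat J^*=\sup_{\pi\text{ covered}}\hat J(\pi).$$

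Since $0\le\hat J\le1$, we have $\hat J(\sigma)\ge\hat J^*-\varepsilon/4$ with probability at least $\varepsilon/8$. Repeat the backward pass $O(\varepsilon^{-1}\log(2/\delta))$ times. Estimate each $\hat J(\sigma)$ within $\varepsilon/4$ by rollouts in the estimated model, and return the best policy. Except with probability $2\delta/3$, it has $\hat J(\sigma)\ge\hat J^*-3\varepsilon/4$. Returning to the true model costs $2\xi\le\varepsilon/4$.

A query to $g_h$ takes $N^{O(1)}$ operations and evaluations of later rules. By Theorem 3.2 no rule calls another rule, so the time bound follows. ∎

### 3.2 Distillation

If two runs of a controller have the same state and memory at some step, the prefix of one can be joined to the suffix of the other. We cannot tell which splices are valid. We therefore seek a guarantee that holds for all products of hidden prefix and suffix populations at once.

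Let $\mathcal M$ be a family of nonnegative measures of mass at most one on a finite set $\mathcal X$. An *$e$-selector* for $\mathcal M$ is a randomized algorithm that is given query access to an arbitrary $R:\mathcal X\to[-1,1]$. It outputs a program $\phi:\mathcal X\to[-1,1]$, which makes no queries, such that
$$\mathbb E\int\phi R\,d\mu\ \ge\ \Big|\int R\,d\mu\Big|-e\qquad\text{for every }\mu\in\mathcal M. \tag{2}$$
Thus $\phi$ does nearly as well as the best constant sign on each population, without being told the populations. Every call to a selector uses fresh randomness. When its input depends on earlier calls, we apply (2) conditionally on them.

Let $T\ge4$ be a power of four, $\eta=T^{-1/2}$ and $\gamma=2\eta$. Write $\operatorname{avg}_t$ for the average over $t=1,\dots,T$. Write $[z]$ for the multiple of $1/T$ in $[-1,1]$ nearest to $z$.

**Lemma 3.3.** *Let $z_1=0$ and $z_{t+1}=[z_t+\eta d_t]$, with $|d_t|\le1$. Then $\operatorname{avg}_t d_t(c-z_t)\le\gamma$ for every $c\in[-1,1]$.*

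*Proof.* Clipping to $[-1,1]$ does not increase the distance to $c$, and rounding adds at most $2/T$ to its square. So
$$(z_{t+1}-c)^2\le(z_t-c)^2-2\eta d_t(c-z_t)+3/T.$$
Summing gives $2\eta\sum_t d_t(c-z_t)\le4$. ∎

We first use a selector to build a *proxy* for $R$. A proxy has nearly the same integrals as $R$, both with and without a given weight $w$. Below, $v$ always ranges over the two functions $1$ and $w$.

**Lemma 3.4.** *Given $R,w:\mathcal X\to[-1,1]$, making $2T$ calls to an $e$-selector for $\mathcal M$ yields $F:\mathcal X\to[-1,1]$ with*
$$\mathbb E\Big|\int v(R-F)\,d\mu\Big|\le4e+2\gamma$$
*for both $v$ and every $\mu\in\mathcal M$. The value $F(x)$ is computed from $w(x)$ and the values at $x$ of the returned programs.*

*Proof.* Start with $F_1=0$. Let $\phi_{t,v}$ be the selector's output on $v(R-F_t)/2$, and set
$$F_{t+1}=\Big[F_t+\tfrac\eta2\sum_v v\,\phi_{t,v}\Big].$$
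At each $x$, Lemma 3.3 with $c=R(x)$ gives $\operatorname{avg}_t\sum_v\phi_{t,v}\,v(R-F_t)/2\le\gamma$. Integrating against $\mu$ and applying (2),
$$\sum_v\operatorname{avg}_t\Big(\tfrac12\,\mathbb E\Big|\int v(R-F_t)\,d\mu\Big|-e\Big)\le\gamma.$$
Take $F=\operatorname{avg}_tF_t$. ∎

Now let $R,w:\mathcal X\times\mathcal Y\to[-1,1]$, viewed as matrices. Lemma 3.4 gives a proxy for any one column, but there may be exponentially many columns. The next construction serves almost all of them from the proxies of $T$ sampled columns.

Let $D_{\mathcal X}$ and $D_{\mathcal Y}$ be distributions that we can sample. Start with $G_1=0$. At step $t$, independently draw $x_t\sim D_{\mathcal X}$ and $y_t\sim D_{\mathcal Y}$. Let $f_t$ be the proxy for $R(\cdot,y_t)$ with weight $w(\cdot,y_t)$. Put $U_{t,v}=v(R-G_t)/2$ and
$$d_t(x,y)=\frac12\sum_v v(x,y)\,\frac{v(x,y_t)\big(f_t(x)-G_t(x,y_t)\big)}{2}\,U_{t,v}(x_t,y_t)\,U_{t,v}(x_t,y). \tag{3}$$
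Then $|d_t|\le1$. Set $G_{t+1}=[G_t+\eta d_t]$ and output $G=\operatorname{avg}_tG_t$. Note that (3) reads $R$ only on the sampled rows $x_t$.

**Lemma 3.5.** *Suppose that $\gamma\le e^4\le1$ and that every $\mu\in\mathcal M$ satisfies $\mu\le D_{\mathcal X}$ pointwise. Then for both $v$, every $\mu\in\mathcal M$ and every nonnegative measure $\nu\le D_{\mathcal Y}$,*
$$\mathbb E\Big|\iint v(R-G)\,d\mu\,d\nu\Big|\le8e.$$

*Proof.* Let $\bar f(x,y)\in[-1,1]$ be the expected value at $x$ of the proxy that Lemma 3.4 would produce for column $y$. This function is used only in the analysis. Define
$$B_{t,v}=v(\bar f-G_t)/2,\qquad \kappa_{t,v}(x,x')=\mathbb E_{y\sim D_{\mathcal Y}}\big[B_{t,v}(x,y)\,U_{t,v}(x',y)\big].$$
Condition on the steps before $t$. Averaging (3) over $f_t$ and then over $y_t$ shows that the conditional expectation of $d_t(\bar f-G_t)$ at $(x,y)$ is
$$\sum_v B_{t,v}(x,y)\;\mathbb E_{x'\sim D_{\mathcal X}}\big[\kappa_{t,v}(x,x')\,U_{t,v}(x',y)\big].$$
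The mean of this expression under $D_{\mathcal X}\otimes D_{\mathcal Y}$ is $\sum_v\|\kappa_{t,v}\|^2$, in the norm of $L^2(D_{\mathcal X}\otimes D_{\mathcal X})$. Lemma 3.3 with $c=\bar f(x,y)$ therefore gives
$$\operatorname{avg}_t\mathbb E\|\kappa_{t,v}\|^2\le\gamma\qquad\text{for both }v. \tag{4}$$

Fix $\mu$ and $v$, and consider two elements of $L^2(D_{\mathcal Y})$:
$$\beta_t(y)=\int B_{t,v}(x,y)\,d\mu(x),\qquad \zeta_t(y)=\int U_{t,v}(x,y)\,d\mu(x).$$
Their difference is $\zeta_t-\beta_t=\frac12\int v(R-\bar f)\,d\mu$. By Lemma 3.4, its absolute value is at most $2e+\gamma\le3e$ for every $y$. Since $\mu\le D_{\mathcal X}$,
$$\langle\beta_t,\zeta_t\rangle=\iint\kappa_{t,v}\,d\mu\,d\mu\le\|\kappa_{t,v}\|.$$
Hence $\|\zeta_t\|^2\le\|\kappa_{t,v}\|+3e\|\zeta_t\|$, which implies $\|\zeta_t\|\le\|\kappa_{t,v}\|^{1/2}+3e$. By (4) and Jensen's inequality,
$$\operatorname{avg}_t\mathbb E\|\zeta_t\|\le\gamma^{1/4}+3e\le4e.$$
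Finally, $\nu\le D_{\mathcal Y}$ gives $|\iint v(R-G)\,d\mu\,d\nu|\le2\operatorname{avg}_t\|\zeta_t\|$. ∎

Applying this construction once to each coordinate removes the oracle altogether.

**Lemma 3.6 (products).** *Let $\gamma\le e^4\le1$. Suppose that $\mathcal M$ and $\mathcal N$ have $e$-selectors and consist of measures bounded by $D_{\mathcal X}$ and $D_{\mathcal Y}$ respectively. Then $\{\mu\otimes\nu:\mu\in\mathcal M,\ \nu\in\mathcal N\}$ has a $33e$-selector with the following costs.*

- *It makes $4T^3$ calls to the given selectors, and $T^{O(1)}$ further queries and draws.*
- *It answers each query of a called selector with $T^{O(1)}$ queries to $R$, arithmetic operations and evaluations of previously returned programs.*
- *Its output is evaluated with $T^{O(1)}$ arithmetic operations and evaluations of returned programs.*

*Proof.* Start with $\phi_1=0$. In round $t$, apply Lemma 3.5 to $R$ with weight $\phi_t$, obtaining $R'_t$. Apply it again to $R'_t$, with the same weight and the two coordinates exchanged, obtaining $R''_t$. Set $\phi_{t+1}=[\phi_t+\eta R''_t]$, and output $\phi=\operatorname{avg}_t\phi_t$.

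For $v\in\{1,\phi_t\}$, the two applications give $\mathbb E|\iint v(R-R''_t)\,d\mu\,d\nu|\le16e$. For $c=\pm1$, Lemma 3.3 gives $\operatorname{avg}_tR''_t(c-\phi_t)\le\gamma$ at every point. Together,
$$\mathbb E\iint R\,(c-\phi)\,d\mu\,d\nu\le\gamma+32e\le33e.$$
Taking $c$ to be the sign of $\iint R\,d\mu\,d\nu$ proves (2).

There are $2T$ applications of Lemma 3.5, each with $2T^2$ selector calls. Let $\mathcal X_0$ and $\mathcal Y_0$ be the sets of points drawn for (3) in these applications. Each has at most $2T^2$ elements. The output stores these points, the table of $R$ on $\mathcal X_0\times\mathcal Y_0$, and all returned programs.

To evaluate $\phi(x,y)$, put $\mathcal X_1=\mathcal X_0\cup\{x\}$ and $\mathcal Y_1=\mathcal Y_0\cup\{y\}$. Suppose that $\phi_t$ has been tabulated on $\mathcal X_1\times\mathcal Y_1$.

1. By Lemma 3.4, we can tabulate every proxy of round $t$ on $\mathcal X_1$ or $\mathcal Y_1$.
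2. Recursion (3) then gives $R'_t$ on $\mathcal X_1\times\mathcal Y_0$, reading $R$ only on $\mathcal X_0\times\mathcal Y_0$.
3. The exchanged recursion gives $R''_t$ on $\mathcal X_1\times\mathcal Y_1$, reading $R'_t$ only on $\mathcal X_1\times\mathcal Y_0$.

This tabulates $\phi_{t+1}$ within the stated cost and without queries.

During training, a query by a called selector requires the values at one point of $\phi_t$, of a proxy iterate, and of $R$ or $R'_t$. The same computation supplies them, using the points drawn so far, after we query $R$ on $\mathcal X_1\times\mathcal Y_1$. ∎

*Proof of Theorem 3.2.* If $n=0$, query every action and choose the best. Now let $n\ge1$ and put
$$K=m|\mathcal S|,\qquad\theta=\frac{\xi}{2HK},\qquad L=\frac{CK}{\theta},\qquad e_*=\frac{\xi}{2CK^2|\mathcal A|}.$$

**The measures.** For a covered $\pi$, let $Z_i=(s_{i+1},q_{i+1})$ for $0\le i\le n$. It takes at most $K$ values, and the past and future are independent given $Z_i$. Call $z$ *common at $i$* if $\Pr^\pi(Z_i=z)\ge\theta$. For an interval $I=(i,j]$, let $X_I$ be the corresponding part of the history, and define
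$$\mu_I^{z,z'}(x)=\frac1C\,{\Pr}^\pi\big(Z_i=z,\ X_I=x,\ Z_j=z',\ Z_k\text{ is common at }k\text{ for all }i\le k\le j\big).$$
Let $\mathcal M_I$ contain these measures for all $z,z'$ and all covered $\pi$. Each is bounded by the marginal $D_I$, which we sample by cutting a fresh demonstration. For $i<k<j$, conditional independence gives
$$\mu_{(i,j]}^{z,z'}=\sum_{u\text{ common at }k}\frac{C}{\Pr^\pi(Z_k=u)}\;\mu_{(i,k]}^{z,u}\otimes\mu_{(k,j]}^{u,z'}. \tag{5}$$
The coefficients are nonnegative and sum to at most $L$. By (2) and the triangle inequality, an $e$-selector for the products is thus an $Le$-selector for $\mathcal M_I$. The algorithm never needs the coefficients.

**The recursion.** Let $\ell=\lceil\log_2H\rceil$ and $e_l=e_*(33L)^{l-\ell}$ for $0\le l\le\ell$. Let $T$ be the least power of four with $T\ge4e_0^{-8}$. Then $\gamma\le e_0^4$ and $T=N^{O(\log2H)}$.

On an interval of length one, query $R$ at every symbol and output its sign. This is a $0$-selector. Split each longer interval into two nearly equal halves and apply Lemma 3.6. By (5) and induction, every interval of length at most $2^l$ has an $e_l$-selector. In particular, $(0,n]$ has an $e_*$-selector.

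For intervals of length at most $2^l$, let $\mathsf q_l$ bound the number of queries, $\mathsf s_l$ the size and evaluation time of the output, and $\mathsf t_l$ the training time. Rounding keeps the bit lengths polynomial. For some $\Lambda=(NT)^{O(1)}$, all three quantities are at most $\Lambda$ when $l=0$, and Lemma 3.6 gives
$$\mathsf q_l\le\Lambda\mathsf q_{l-1},\qquad\mathsf s_l\le\Lambda\mathsf s_{l-1},\qquad\mathsf t_l\le\Lambda(\mathsf t_{l-1}+\mathsf q_{l-1}\mathsf s_{l-1}).$$
All three are therefore $\Lambda^{O(\ell+1)}=N^{O(\log^22H)}$.

**Choosing an action.** Number the actions, and let $p_1$ always play action $1$. For $a=2,\dots,|\mathcal A|$, run the selector for $(0,n]$ on $R=g(\cdot,a)-g(\cdot,p_{a-1})$, obtaining $\phi$. Let $p_a$ play $a$ with probability $(1+\phi(x))/2$ and otherwise follow $p_{a-1}$. Then
$$g(\cdot,p_a)=\tfrac12\big(g(\cdot,a)+g(\cdot,p_{a-1})\big)+\tfrac12\phi R.$$
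By (2), and conditionally on $p_{a-1}$, its expected integral is at least the larger of the integrals of $g(\cdot,a)$ and $g(\cdot,p_{a-1})$, minus $e_*/2$. So $p=p_{|\mathcal A|}$ satisfies
$$\mathbb E\int g(\cdot,p)\,d\mu_{(0,n]}^{z,z'}\ \ge\ \int g(\cdot,a)\,d\mu_{(0,n]}^{z,z'}-|\mathcal A|e_*$$
for every $a,z,z'$.

Write $z'=(s',q')$, multiply by $C\pi_{n+1}(a\mid q')$, and sum over $a,z,z'$. The error terms total at most $CK^2|\mathcal A|e_*=\xi/2$. The omitted trajectories are those on which some $Z_i$ is not common, and they have probability at most $HK\theta=\xi/2$. Since $0\le g\le1$, the theorem follows. ∎

### 3.3 Qualitative Analysis

The learner never recovers the demonstrator's memory, and its actions need not resemble the demonstrator's. As in the original Backplay, demonstrations determine where training takes place and rewards determine what is learned there. The added ingredient is that training also starts from histories assembled from several demonstrations.

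Coverage gives a precise sense in which the learner surpasses its demonstrator. Suppose that a good controller $\pi$ is overridden independently at each step with probability $k/H\le1/2$, much like the noisy maze demonstrations of Resnick et al. Then $D\ge(1-k/H)^HP^\pi\ge e^{-2k}P^\pi$. For $k=O(\log H)$, Theorem 3.1 matches the error-free controller in quasi-polynomial time, even if every mistake is fatal and almost all demonstrations fail. Likewise, if each demonstration comes from $\pi$ with probability $1/C$, the others may follow any distribution.

| Information | Demonstrator | Cost of matching it |
|---|---|---|
| Simulator and demonstrations | Polynomially many states | Quasi-polynomial (Theorem 3.1) |
| Simulator, with or without state-only demonstrations | Six states | NP-hard (Section 4.2) |
| Demonstrations and ordinary episodes | Two states | As hard as noisy parity (Section 4.3) |
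| Simulator and demonstrations | Polynomially many bits | As hard as inverting one-way permutations (Section 4.4) |

*Table 1: The role of each resource under partial observability.*

## 4 Hard Environments

We now justify the last three rows of Table 1. Call a learner *efficient* if it runs in time quasi-polynomial in the size of the POMDP and outputs a policy that can be evaluated in such time. Say that it *matches* the demonstrator if, with probability at least $2/3$, it loses at most $1/10$ in value.

**Theorem 4.1.**

1. *If an efficient learner matches every six-state demonstrator from the model and from demonstrations that list states and observations but no actions, then NP has randomized quasi-polynomial algorithms.*
2. *If an efficient learner matches every two-state demonstrator from demonstrations and ordinary episodes, which reveal only the history and the reward, then parity with noise rate $1/10$ is learnable in quasi-polynomial time.*
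3. *If an efficient learner matches every demonstrator with polynomially many bits of memory from the model and demonstrations, then every efficiently computable permutation can be inverted in quasi-polynomial time with inverse-polynomial probability.*

### 4.1 Construction Details

Parts 1 and 3 share a design. A *round* is a sequence of observations and actions that should satisfy $c$ constraints, each involving at most three of its symbols. The environment secretly draws one constraint uniformly, stores the symbols it involves, and checks it. An episode has $2c$ rounds with independent checks. It pays $1$ if all checks pass and $0$ otherwise. Over a constant alphabet this needs $O(c)$ states.

Observations reveal nothing about the checks. A history in which every round violates some constraint therefore pays with probability at most $(1-1/c)^{2c}\le e^{-2}$. So a policy of value at least $9/10$ produces a fully correct round with probability at least $1/2$.

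### 4.2 Coloring

*Proof of part 1.* We adapt the zero-knowledge protocol of Goldreich et al. (1991). Given a graph, a round consists of one action per vertex, naming one of three colors. There is one constraint per edge, requiring different colors at its ends. Observations are constant.

If the graph is 3-colorable, fix a proper coloring. The demonstrator draws a fresh permutation of the three colors in each round and plays the permuted coloring. It has six states and value $1$.

In each round, the environment's states reveal only a uniform edge and a uniform ordered pair of distinct colors. We can generate these demonstrations without knowing a coloring. Run the learner and then its policy, stopping each at its time bound, and inspect every round. If the graph is 3-colorable, this finds a proper coloring with probability at least $1/3$. ∎

The original Backplay needs only demonstrated states. Part 1 shows that this feature cannot be kept in general once the deployed agent does not see the state.

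### 4.3 Parity

*Proof of part 2.* This follows the reduction of Kearns et al. (1994). Fix a secret $u\in\{0,1\}^n$. For $n$ steps the environment ignores actions, shows uniform bits $o_1,\dots,o_n$, and accumulates $\langle u,o\rangle\bmod2$ in its state. It pays $1$ if the final action equals this parity after an independent flip of probability $1/10$.

The demonstrator plays $0$ while tracking the parity, and then plays the parity with its own flip of probability $1/10$. It has two states and value $0.82$. Each demonstration, and each ordinary episode, can be generated from one noisy parity sample.

A policy of value at least $0.72$ predicts $\langle u,o\rangle$ with probability at least $0.775$. Run it on a uniform $o$, and again on $o$ with bit $i$ flipped. The two predictions sum to $u_i$ modulo $2$ with probability at least $0.55$. Majority votes recover $u$. ∎

### 4.4 Inversion

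*Proof of part 3.* Let $f$ be a permutation of $\{0,1\}^n$ with a polynomial-size circuit of fan-in two. In each round the environment shows a uniform $y\in\{0,1\}^n$, and the agent names a value for every wire. The constraints require each gate to be consistent and each output bit to agree with $y$.

A demonstrator that stores $y$ in $n$ bits and plays the wire values for the input $f^{-1}(y)$ has value $1$. We can generate its demonstrations by drawing the input first.

Train the learner on these demonstrations, and run its policy with a uniform challenge $y$ placed in a uniformly chosen round. The episode has its usual distribution. If training succeeded, the chosen round is fully correct with probability at least $1/(4c)$, and it then contains $f^{-1}(y)$. ∎

## 5 Conclusion

A backward curriculum can match any finite-state demonstrator in any POMDP in quasi-polynomial time, and it competes with every finite-state controller that the demonstrations cover. Under standard assumptions, neither the simulator nor the demonstrations suffice alone. This gives a complexity-theoretic basis for combining them as Backplay does.

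The result concerns a new algorithm, and it says nothing about Backplay trained with policy gradients. Its constants are impractical, it uses quasi-polynomially many demonstrations, and its coverage condition is pointwise. We do not know whether Theorem 3.1 holds with polynomial running time, with polynomially many demonstrations, or when coverage fails on a small constant fraction of trajectories.
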